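\documentclass[11pt]{llncs}
\usepackage[a4paper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}
\newcommand{\A}{\mathcal A}
\newcommand{\Pol}{\mathcal P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\len}{\mathrm{len}}

\begin{document}
\title{On Approximating the Secret Protection Problem with~Arbitrary Clearances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the secret protection problem (SPP), we look for a cheapest set of events whose protection forces every execution to collect enough clearance before it enters a secret state. We study the variant in which every occurrence of a protected event counts. It is NP-hard, and the relaxation of its integer program has a gap linear in the number of states. For solvable instances with $n$ states and security levels at most $L$, we give an $O(n^{5/6}\log^{7/2}n\,\log^{1/6}L)$-approximation algorithm that runs in expected polynomial time. The automaton, the rational costs, and the clearances are arbitrary, and the ratio does not depend on the number of events or transitions. It is sublinear in $n$ even for security levels with $n^{1-\varepsilon}$ bits. If all clearances are at most $\Gamma$, we obtain the ratio $O(\sqrt{\Gamma n\log n})$ for arbitrary security levels.
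\end{abstract}

\section{Introduction}
A user should pass several security checks before reaching confidential data, but every check costs something to install. The \emph{Secret Protection Problem} (SPP) turns this trade-off into an optimization problem on a finite automaton~\cite{MatsuiC19,MaC22,MaJC24}. Protecting an event has a cost, and executing a protected event grants a clearance. The task is to protect a cheapest set of events so that the clearance collected on the way to any secret state reaches the security level of that state. If every occurrence of an event counts, the problem is called Parikh-SPP.

Ma and Cai~\cite{MaC22} solved the problem in polynomial time for uniquely labeled transitions and unit clearances. Ma et al.~\cite{MaJC24} proved weak NP-hardness of the general problem and designed a heuristic. Masopust and Ve\v{c}e\v{r}a~\cite{MV25} proved strong NP-hardness, pointed out that the heuristic comes with no bound on the cost, and gave an exact algorithm based on integer linear programming (ILP). Neither method guarantees both speed and quality: \emph{How close to the optimum can a polynomial-time algorithm get?}

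Two special cases have been studied in combinatorial optimization. With unit clearances and security level one, Parikh-SPP is the \emph{minimum label $s$-$t$ cut} problem. The published ratios are $O(\sqrt m)$ for $m$ edges~\cite{ZCTZ11} and $O(n^{2/3})$ for $n$ vertices~\cite{TZ12}, the latter also with costs~\cite{Zhang20}, and no polylogarithmic ratio is possible unless $\mathrm P=\mathrm{NP}$~\cite{ZCTZ11}. With unique labels and general clearances, Parikh-SPP contains the \emph{length-bounded cut} problem. Baier et al.~\cite{Baier10} approximated it within $O(n^{2/3})$ for unit lengths; see Lee~\cite{Lee17} for hardness. These algorithms use the fact that a graph with only long paths has a thin layer. With general clearances, protecting a thin layer may achieve almost nothing, because the user can pass it by an event of tiny clearance.

We show that a sublinear ratio is nevertheless achievable when shared labels and general clearances occur together. For solvable instances with $n$ states, rational costs, and security levels at most $L$, we approximate Parikh-SPP within $O(n^{5/6}\log^{7/2}n\,\log^{1/6}L)$ (Theorem~\ref{thm:main}). For clearances at most $\Gamma$, we obtain $O(\sqrt{\Gamma n\log n})$ (Theorem~\ref{thm:small}). Both algorithms run in expected polynomial time on inputs encoded in binary. Their output always meets the security levels in full and always satisfies the cost bound.

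The proof has two parts. The first removes events and costs from the problem. We forbid a random set of events, and show that a policy avoiding them is cheap if it is determined by a few states. This follows the sampling arguments of Blumer et al.~\cite{BEHW87} and Clarkson~\cite{Clarkson95}, and we use the ellipsoid method in the manner of Carr et al.~\cite{CFLP00}. The second and main part finds these states. We build a flow from short detours and prove that, unless the construction stops at a small cut, deleting few of the arcs that it relies on cannot make the distance large. This resembles the diameter bounds for undirected graphs after edge deletions~\cite{CG84}. Directed cycles are the main obstacle. To handle them, we use the sparse covers of Awerbuch and Peleg~\cite{AP90} for round-trip distances, as in~\cite{RTZ08}, and adapt the path covers of Haeupler et al.~\cite{HJS25}.

\section{Preliminaries}
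Logarithms are binary, except for $\ln$. Graphs are directed and may have parallel arcs, and every arc $e$ has a non-negative length $\len(e)$. The distance from $u$ to $v$ in $G$ is denoted by $d_G(u,v)$. A \emph{component} is a strongly connected component. A set $Y$ of vertices is \emph{convex} if every walk with both ends in $Y$ stays in $Y$. For a vector $y$ and a set $F$ of its coordinates, $y(F)=\sum_{e\in F}y_e$.

A \emph{projection} of $G'$ to $G$ maps vertices to vertices, and every arc to an arc of the same length between the images of its ends. An arc of length zero whose ends have the same image may instead be mapped to that vertex. Thus, walks are mapped to walks of the same length. Preimages are called \emph{copies}.

We use the ellipsoid method in the following form~\cite[Theorem~6.4.1]{GLS88}. Let $P$ be a polytope with vertices in $\{0,1\}^N$, given by an oracle that either confirms $x\in P$ or returns an inequality valid for $P$ and violated by $x$. Then, in oracle-polynomial time, we can find a point of $P$ or decide that $P$ is empty.

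We also need the following version of the sparse covers of~\cite{AP90}.

\begin{lemma}\label{lem:cover}
Given a metric on at most $\nu$ points, with infinite distances allowed, we can compute in polynomial time at most $\log\nu+1$ families, each consisting of pairwise disjoint sets, such that every ball of radius $3$ is contained in one of the sets, and every set $U$ has a center $c_U$ at distance at most $6\log\nu+3$ from all its points.
\end{lemma}
\begin{proof}
To build a family, declare all points that have not yet been served active. Take an active point $c$ and the least $j\ge0$ such that the ball of radius $6j+6$ around $c$ has at most twice as many active points as the ball of radius $6j$. Then $j\le\log\nu$. Serve the active points of the smaller ball by adding the union of their balls of radius $3$ to the family, with center $c$. Deactivate the points of the larger ball, and repeat while an active point remains. Points served by different sets of the family are at distance more than $6$, and hence the sets are disjoint. Every family serves at least half of the remaining points.
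\end{proof}

\section{The Secret Protection Problem}
We follow the formulation of~\cite{MV25}. Let $\A=(Q,\Sigma,\delta,I,S)$ be a nondeterministic finite automaton with initial states $I$ and \emph{secret states} $S$. Each $q\in S$ has a \emph{security level} $\ell(q)\in\mathbb N$. Each event $a$ of the set $\Sigma_p\subseteq\Sigma$ of \emph{protectable events} has a \emph{clearance} $\gamma(a)\in\mathbb N$ and a rational \emph{cost} $c(a)\ge0$. A \emph{policy} is a set $\Pol\subseteq\Sigma_p$, and its cost is $C(\Pol)=\sum_{a\in\Pol}c(a)$. It is \emph{valid} if
\[
  \sum_{a\in\Pol}\gamma(a)\cdot|w|_a\ge\ell(q)
\]
whenever a string $w$ leads from an initial state to $q\in S$, where $|w|_a$ counts the occurrences of $a$ in $w$.

\begin{definition}[Parikh-SPP]
Given $\A$, $\Sigma_p$, $\ell$, $\gamma$, and $c$, find a valid policy of minimum cost.
\end{definition}

An instance is \emph{solvable} if $\Sigma_p$ is valid, which a shortest-path computation decides. We consider only solvable instances and denote the minimum cost by $\OPT$. An \emph{$r$-approximation} returns a valid policy of cost at most $r\cdot\OPT$. Throughout, $n=|Q|\ge2$, and $L$ is the maximum of $2$ and all security levels.

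The following example shows that the linear relaxation of the ILP of~\cite{MV25} cannot certify a sublinear ratio.

\begin{example}\label{ex:gap}
Take the states $q_0,\dots,q_r$, where $q_0$ is initial and $q_r$ is secret with $\ell(q_r)=r$. Two transitions lead from $q_{i-1}$ to $q_i$, labeled by $a_i$ and $b$. Let $c(a_i)=1$, $\gamma(a_i)=r$, $c(b)=0$, and $\gamma(b)=1$. The string $b^{i-1}a_ib^{r-i}$ forces $a_i$ into every valid policy, and hence $\OPT=r$. However, the fractional policy with $x_b=1$ and $x_{a_i}=1/r$ grants one unit on every transition, and its cost is one.
\hfill$\diamond$
\end{example}

Let $\Sigma_{pq}$ be the set of events on the transitions from $p$ to $q$. If it is nonempty, we call $pq$ a \emph{link}. If, in addition, $\Sigma_{pq}\subseteq\Sigma_p$, we put $\gamma_{pq}=\min\{\gamma(a)\mid a\in\Sigma_{pq}\}$. Under a policy $\Pol$, the least clearance granted for a step from $p$ to $q$ is $\gamma_{pq}$ if $\Sigma_{pq}\subseteq\Pol$, and zero otherwise.

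\section{Approximating Parikh-SPP via Gate Selection}
We first reduce the approximation of Parikh-SPP to a task without events and costs.

A \emph{network} is a graph with non-negative integer lengths, a source $s$ without incoming arcs, a sink $t$ without outgoing arcs, a set of vertices other than $s$ and $t$ called \emph{gates}, and a set of \emph{soft} arcs, each of which enters a gate.

\begin{definition}[Selector]
Let $\alpha\ge1$ and $z\in\mathbb N$. An \emph{$(\alpha,z)$-selector} is a polynomial-time algorithm that, given a network $G$ and the number $L$, returns either
\begin{enumerate}
\item a set $Z$ of at most $z$ gates with $d_{G-Z}(s,t)\ge L$, or
\item rational weights $y\ge0$ on the soft arcs, of total at most $\alpha$, such that $y(F)\ge1$ for every set $F$ of soft arcs with $d_{G-F}(s,t)\ge L$.
\end{enumerate}
\end{definition}

For disjoint sets $\Pol_0,\Sigma_0\subseteq\Sigma_p$ of \emph{bought} and \emph{forbidden} events, we define a network $G(\Pol_0,\Sigma_0)$. Its vertices are $s$, $t$, the states, and a gate $g_q$ for every state $q$. Arcs of length zero lead from $s$ to the initial states and from each $g_q$ to $q$. An arc of length $L-\ell(q)$ leads from each secret state $q$ to $t$. A link $pq$ is represented as follows.
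\begin{itemize}
\item If $\Sigma_{pq}\subseteq\Pol_0$, we add an arc $(p,q)$ of length $\gamma_{pq}$.
\item If $\Sigma_{pq}$ contains an unprotectable or a forbidden event, we add an arc $(p,q)$ of length zero.
\item Otherwise, the link is \emph{open}. We add an arc $(p,q)$ of length $\gamma_{pq}$ and a soft arc $(p,g_q)$ of length zero.
\end{itemize}
We apply selectors only to these networks. There is a \emph{trivial} $(1,n)$-selector: it returns all gates if their removal yields distance at least $L$, and $y=0$ otherwise.

\begin{lemma}\label{lem:round}
Suppose that we have an $(\alpha,z)$-selector. Let $B>0$ and $x\in[0,1]^{\Sigma_p}$ be rational, with $\sum_a c(a)x_a\le B$. In expected polynomial time, we can find either a valid policy of cost at most
\[
  \bigl(2\alpha+16z\ln(n+1)+16\bigr)B,
\]
or an inequality that is violated by $x$ and satisfied by the characteristic vectors of all valid policies. The size of the inequality is polynomial in the size of the instance.
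\end{lemma}
\begin{proof}
Let $\Pol_0=\{a\mid x_a\ge1/(2\alpha)\}$, so that $C(\Pol_0)\le2\alpha B$. Put every other protectable event $a$ into $\Sigma_0$ independently with probability $\min\{1,c(a)/(8B)\}$, and run the selector on $G=G(\Pol_0,\Sigma_0)$.

Suppose that it returns weights $y$. For every soft arc $e=(p,g_q)$, choose an event $a(e)\in\Sigma_{pq}\setminus\Pol_0$, and consider the inequality
\begin{equation}\label{eq:cut}
  x(\Sigma_0)+\sum_e y_e\,x_{a(e)}\ge1 .
\end{equation}
Every valid policy $\Pol$ satisfies it. This is clear if $\Pol$ meets $\Sigma_0$. Otherwise, let $F$ consist of the soft arcs $(p,g_q)$ with $\Sigma_{pq}\subseteq\Pol\cup\Pol_0$. Since $\Pol\cup\Pol_0$ is valid, $d_{G-F}(s,t)\ge L$. Hence $y(F)\ge1$, and $a(e)\in\Pol$ for all $e\in F$. For the given vector $x$, the second term of~\eqref{eq:cut} is at most $1/2$. Therefore, $x$ violates~\eqref{eq:cut} unless $x(\Sigma_0)\ge1/2$. The expectation of $x(\Sigma_0)$ is at most $1/8$, and so this exception has probability at most $1/4$.

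Suppose that the selector returns gates $Z$. For $q\in Q$, let $\psi(q)=\min\{L,d_{G-Z}(s,q)\}$, and put
\[
  \Pol_\psi=\bigcup\{\Sigma_{pq}\mid \psi(q)>\psi(p)\}\setminus\Pol_0 .
\]
A link with $\psi(q)>\psi(p)$ has no unprotectable or forbidden event, and satisfies $\psi(q)-\psi(p)\le\gamma_{pq}$. Moreover, $\psi$ vanishes on $I$, and $\psi(q)\ge\ell(q)$ for $q\in S$. Hence $\Pol_0\cup\Pol_\psi$ is valid, and $\Pol_\psi\cap\Sigma_0=\emptyset$.

We now count the functions $\psi$ that can arise over all choices of $\Sigma_0$. As far as distances between states are concerned, $G-Z$ differs from $G(\Pol_0,\emptyset)-Z$ only in the links $pq$ that contain a forbidden event and have $g_q\in Z$; their length drops to zero. A shortest-path tree of $G-Z$ uses at most one such link for every gate of $Z$. Setting only the links used by the tree to zero in $G(\Pol_0,\emptyset)-Z$ gives the same distances from $s$ to all states. Thus, $\psi$ is determined by a list of at most $z$ states, each with at most one predecessor. It follows that $\Pol_\psi$ belongs to a family of at most $(n+1)^{2z}$ subsets of $\Sigma_p\setminus\Pol_0$, and this family does not depend on $\Sigma_0$.

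A fixed set of cost greater than $16(z\ln(n+1)+1)B$ is disjoint from $\Sigma_0$ with probability at most $e^{-2}(n+1)^{-2z}$. The probability that this happens for some member of the family is less than $1/4$.

Consequently, one trial produces a required output with probability at least $1/2$. We can recognize success, and we repeat the trial until it occurs.
\end{proof}

\begin{proposition}\label{prop:reduction}
An $(\alpha,z)$-selector yields an $O(\alpha+z\log n)$-approximation of Parikh-SPP in expected polynomial time.
\end{proposition}
\begin{proof}
If the events of cost zero form a valid policy, we return it. Otherwise, we try all $B=2^ic(a)$ with $c(a)>0$ and $0\le i\le\lceil\log|\Sigma_p|\rceil$. Taking for $a$ a most expensive event of an optimal policy shows that one of these values lies in $[\OPT,2\,\OPT]$.

For each $B$, we run the ellipsoid method on the convex hull $P_B$ of the valid policies of cost at most $B$. A query that violates $0\le x\le1$ or $\sum_a c(a)x_a\le B$ is answered by the violated inequality. Other queries are passed to Lemma~\ref{lem:round}, and the run stops as soon as a policy is found. If the method outputs a point of $P_B$, we apply the lemma to it as well. Such a point cannot be separated, and so a policy is found whenever $B\ge\OPT$. We return the cheapest policy found.
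\end{proof}

For small clearances, a selector is easy to obtain.

\begin{lemma}\label{lem:small}
If all clearances are at most $\Gamma\ge1$, then there is a $(\Gamma h,\lfloor n/h\rfloor)$-selector for every polynomially bounded integer $h\ge1$.
\end{lemma}
\begin{proof}
Give every soft arc the length $1/h$, and let $f(v)$ be the minimum of $L$ and the resulting distance from $s$ to $v$.

If $f(t)<L$, a shortest path has original length $j<L$ and fewer than $h(L-j)$ soft arcs. A deleted soft arc can be bypassed by an arc of length at most $\Gamma$. Hence a set $F$ with $d_{G-F}(s,t)\ge L$ contains at least $(L-j)/\Gamma$ soft arcs of the path. We give each soft arc of the path the weight $\Gamma/(L-j)$, and all other soft arcs the weight zero.

If $f(t)=L$, choose $\theta\in\{0,1/h,\dots,(h-1)/h\}$ for which the set $Z$ of gates $g$ with $f(g)\equiv\theta+1/h\pmod 1$ is smallest. Then $|Z|\le n/h$. Along an arc that is not soft, the function $\lceil f-\theta\rceil$ increases by at most the length of the arc, since that length is an integer. Along a soft arc, it increases only if the arc enters $Z$. Its values at $s$ and $t$ are $0$ and $L$, and therefore $d_{G-Z}(s,t)\ge L$.
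\end{proof}

\begin{theorem}\label{thm:small}
Solvable instances of Parikh-SPP with clearances at most $\Gamma\ge1$ admit an $O(\sqrt{\Gamma n\log n})$-approximation in expected polynomial time.
\end{theorem}
\begin{proof}
If $\Gamma\le n\log n$, apply Proposition~\ref{prop:reduction} to the selector of Lemma~\ref{lem:small} with $h=\lceil\sqrt{n\log n/\Gamma}\,\rceil$. Otherwise, apply it to the trivial selector.
\end{proof}

\section{Selecting Gates via Augmenting Paths}\label{sec:construction}
We now turn to arbitrary clearances. Fix a network $G$ with at most $\nu$ vertices, an integer $k$ with $1\le k\le\nu$, and a rational $\lambda>0$. In this section, we describe a procedure that either finds at most $k$ gates whose removal makes the distance from $s$ to $t$ exceed $\lambda$, or returns weights $y$. In the next section, we prove that in the latter case no set of soft arcs of weight at most $k$ makes the distance much larger than $\lambda$.

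We discard all arcs longer than $\lambda$. This preserves the walks of length at most $\lambda$ and does not decrease any distance, and so it suffices to prove both claims for the remaining network. We put
\[
  \Lambda=\lceil\log4\nu\rceil,\quad K=k+1,\quad \rho=8\Lambda^4\lambda,\quad
  \Delta=2K^2(\rho+6\lambda),\quad R=4\Delta+2\lambda .
\]

For every \emph{scale} $\xi\in\{1,2,4,\dots,2^{\Lambda-1}\}$, the \emph{$\xi$-length} of an arc $e$ is $\len(e)/R+1/\xi$. The least $\xi$-length of a closed walk through two given vertices is a metric. We apply Lemma~\ref{lem:cover} to it, and call the resulting sets the \emph{regions} of scale $\xi$. Altogether, there are at most $\Lambda^2$ families of disjoint regions; equal sets in different families count as different regions. For a region $U$ of scale $\xi$ and $u\in U$, we fix a closed walk $W_{U,u}$ through $c_U$ and $u$ of $\xi$-length at most $6\Lambda$. It has length at most $6\Lambda R$ and at most $6\Lambda\xi$ arcs.

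We next unroll the long cycles inside every region. The splitting step is the ball-growing step of the path covers of~\cite{HJS25}.

\begin{lemma}\label{lem:unroll}
In polynomial time, we can compute a graph $G'$ with a projection to $G$, and a set $T_U$ of arcs of $G$ for every region $U$, such that
\begin{enumerate}
\item $G'$ has at most $2\nu$ vertices, and $s$ and $t$ have one copy each;
\item every walk from $s$ to $t$ in $G$ of length at most $\lambda$ is the image of a walk in $G'$;
\item if the image of a closed walk of $G'$ lies in $U$, then every vertex of the image reaches every other by a walk in $T_U$ of length at most $\rho$;
\item $\sum_U|T_U|\le4\nu\Lambda^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varepsilon=1/(2\Lambda^3)$ and $r=2\Lambda^4$. We start with $G'=G$ and process the families one by one. A \emph{block} is a component of the subgraph induced by the copies of the vertices of one region of the current family.

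Suppose that a block $X$ contains vertices $u,v$ with $d_{G'[X]}(u,v)>2r\lambda$. In $G'[X]$, the ball of radius $r\lambda$ out of $u$ and the ball of radius $r\lambda$ into $v$ are disjoint. We assume that the former has at most $|X|/2$ vertices; the other case is obtained by reversing all arcs. Let $X_i$ be the ball of radius $i\lambda$ out of $u$. Since $(1+\varepsilon)^r\ge2^\Lambda>2\nu$, some $i<r$ satisfies $|X_{i+1}|\le(1+\varepsilon)|X_i|$. Replace $X$ by a copy $X^-$ of $X_{i+1}$ and a disjoint copy $X^+$ of $X\setminus X_i$. Copy every arc in all possible ways, except that no arc leads from $X^-$ to $X^+$.

A walk of length at most $\lambda$ lifts to the new graph. Indeed, on each of its maximal subwalks in $X$, use $X^+$ before the first vertex of $X_i$, and use $X^-$ from that vertex on; the rest of the subwalk stays in $X_{i+1}$. This gives item~2.

Every new block lies in $X^-$ or in $X^+$, and the other blocks are unchanged. For $\sigma=\log(1+\varepsilon)$, we have
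\[
  |X^-|^{1+\sigma}+|X^+|^{1+\sigma}
  \le(1+\varepsilon)|X_i|\,(|X|/2)^\sigma+(|X|-|X_i|)\,|X|^\sigma=|X|^{1+\sigma}.
\]
Thus, the sum of $|X|^{1+\sigma}$ over all blocks never increases. By induction, one family multiplies the number of vertices by at most $(2\nu)^\sigma\le(1+\varepsilon)^\Lambda$, and this number never exceeds $\nu(1+\varepsilon)^{\Lambda^3}\le2\nu$. The vertices $s$ and $t$ lie on no cycle and are never duplicated. This gives item~1.

Every split increases the number of blocks, and so after at most $2\nu$ splits all blocks have diameter at most $2r\lambda$. In each block, we then take shortest-path trees out of and into one vertex. We let $T_U$ be the image of these trees over all blocks of $U$. This gives item~4. Finally, a closed walk of the final graph with image in $U$ projects to a closed walk inside one of these blocks. Since $\rho=4r\lambda$, item~3 follows.
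\end{proof}

In $G'$, we replace every copy of a gate by a \emph{gate arc} of length zero, whose tail receives the incoming arcs and whose head receives the outgoing arcs. The resulting graph $G''$ projects to $G'$. It has at most $4\nu$ vertices and at most $2\nu$ gate arcs.

We now construct systems $\Pi_0,\Pi_1,\dots,\Pi_K$, where $\Pi_j$ consists of $j$ arc-disjoint simple paths from $s$ to $t$. The paths lie in a separate graph that we build along the way, together with its projection to $G''$. The system $\Pi_0$ has only the vertices $s$ and $t$.

Given $\Pi_j$ with $j\le k$, call a gate arc of $G''$ \emph{busy} if it has a copy in $\Pi_j$. For distinct vertices $u,v$ of $\Pi_j$, the \emph{connector} from $u$ to $v$ is a shortest path of $G''$ between their images that avoids the busy arcs, if there is one. A connector of length $l$ has the \emph{price} $2^{\lfloor\Lambda l/\lambda\rfloor}$. The \emph{auxiliary graph} on the vertices of $\Pi_j$ contains the reverse of every arc of $\Pi_j$, at price zero, and an arc for every connector of price at most $4^\Lambda$. Let $V_s$ be the set of vertices reachable from $s$ by reversed arcs and by connectors of length at most $\lambda$.
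\begin{itemize}
\item If $t\notin V_s$, we stop. We return the set $Z$ of the gates of $G$ that have a gate arc with a copy in $\Pi_j$ leaving $V_s$.
\item If $t\in V_s$, we take a simple path from $s$ to $t$ of minimum price in the auxiliary graph. For each of its connectors, say from $u$ to $v$, we add a copy that leads from $u$ to $v$ through new inner vertices. A connector without arcs is represented by one arc of length zero. These copies are the \emph{ears of generation $j+1$}. Adding the ears to $\Pi_j$ and removing the arcs traversed in reverse gives a $0$--$1$ flow of value $j+1$. We let $\Pi_{j+1}$ consist of $j+1$ arc-disjoint simple paths of this flow.
\end{itemize}

\begin{lemma}\label{lem:stop}
If the procedure stops, then $|Z|\le k$ and $d_{G-Z}(s,t)>\lambda$.
\end{lemma}
\begin{proof}
No arc of $\Pi_j$ enters $V_s$, because its reverse is available. Hence exactly $j\le k$ arcs leave $V_s$.

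Suppose that $G-Z$ has a walk from $s$ to $t$ of length at most $\lambda$. Lift it to $G''$ by Lemma~\ref{lem:unroll}, and choose a copy in $\Pi_j$ of each busy arc on it. The parts of the walk between the busy arcs have length at most $\lambda$. Thus, the tail of the first chosen copy is in $V_s$. Its head is in $V_s$ as well, because the corresponding gate is not in $Z$. Continuing in this way, we obtain $t\in V_s$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:ears}
Let $\kappa=2(2\Lambda+1)^2$. Every ear has length at most $3\lambda$, and every vertex of $G''$ lies on at most $\kappa$ of the connectors chosen in one generation. Every $\Pi_j$ contains at most $2\nu\kappa$ copies of soft arcs.
\end{lemma}
\begin{proof}
A connector of length $l$ and price at most $4^\Lambda$ has $\lfloor\Lambda l/\lambda\rfloor\le2\Lambda$, and hence $l\le3\lambda$.

Consider a walk that witnesses $t\in V_s$ with the fewest connectors. No two of its connectors start at copies of the same vertex, since otherwise we could start the later one in place of the earlier one. Its price is thus at most $4\nu\cdot2^\Lambda\le4^\Lambda$, and so is the price of the chosen path.

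Fix a vertex $v$ of $G''$. To a chosen connector of length $l$ that reaches $v$ after length $l'$, assign the type $(\lfloor\Lambda l/\lambda\rfloor,\lfloor\Lambda l'/\lambda\rfloor)$. There are at most $(2\Lambda+1)^2$ types. Suppose that three connectors have the same type, and hence the same price $p$. Follow the first of them up to $v$, and the last of them from $v$ on. This walk is longer than the last connector by less than $\lambda/\Lambda$. Therefore, a part of the chosen path of price at least $3p$ can be replaced by one connector of price at most $2p\le4^\Lambda$, a contradiction. This proves the bound $\kappa$.

A gate arc receives new copies only when it is not busy, and so it has at most $\kappa$ copies in $\Pi_j$. In a walk from $s$ to $t$ in $G''$, every copy of a soft arc is followed by a gate arc. The last claim follows.
\end{proof}

In particular, every generation adds $O(\nu\kappa)$ vertices and arcs, and the procedure runs in polynomial time. If it reaches $\Pi_K$, it returns the weights $y$, where $y_e$ for a soft arc $e$ is the sum of
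\begin{enumerate}
\item[(a)] $1/\xi$ for every walk $W_{U,u}$ that contains $e$, where $\xi$ is the scale of $U$;
\item[(b)] $1$ for every region $U$ with $e\in T_U$;
\item[(c)] $1/K$ for every $j\le K$ and every copy of $e$ in $\Pi_j$;
\item[(d)] $1$ for every copy of $e$ in $\Pi_K$.
\end{enumerate}
The total weight is at most $6\nu\Lambda^3+4\nu\Lambda^2+4\nu\kappa=O(\nu\log^3\nu)$.

\section{Analysis of the Weights}
Assume that the procedure returns $y$, and fix a set $F$ of soft arcs with $y(F)\le k$. We write $d$ for $d_{G-F}$. By~(d), one of the $K$ paths of $\Pi_K$ contains no copy of an arc of $F$. This path may be very long, as is a path that takes all the transitions labeled by $b$ in Example~\ref{ex:gap}. We show that $d(s,t)$ is small nevertheless.

We begin with the effect of $F$ on the regions. For a vertex $v$ of $G$, let
\[
  N(v)=\{u\mid d(u,v)+d(v,u)\le R\},
\]
and let $\xi$ be the scale with $\xi/2<|N(v)|\le\xi$. For $u\in N(v)$, shortest paths of $G-F$ from $u$ to $v$ and back stay in $N(v)$, and hence their total $\xi$-length is at most $3$. We can thus fix a region $U(v)\supseteq N(v)$ of scale $\xi$. A region $U$ is \emph{spoiled} if $T_U$ meets $F$. The vertex $v$ is \emph{bad} if $U(v)$ is spoiled, and \emph{good} otherwise.

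\begin{lemma}\label{lem:bad}
Let $\varphi$ be a real function on the vertices of $G$ with $\varphi(v)\le\varphi(u)+d(u,v)$ for all $u,v$. The values of $\varphi$ at the bad vertices are covered by at most $3k$ closed intervals of total length at most $(12\Lambda+10)kR$.
\end{lemma}
\begin{proof}
By~(b), at most $k$ regions are spoiled. For each of them, take the interval of radius $(6\Lambda+1)R$ around $\varphi(c_U)$.

Let $v$ be a bad vertex whose value is not yet covered, and let $U=U(v)$ have scale $\xi$. Every $u\in N(v)$ satisfies $|\varphi(u)-\varphi(v)|\le R$, and hence $|\varphi(u)-\varphi(c_U)|>6\Lambda R$. Therefore, $W_{U,u}$ meets $F$. By~(a), these walks contribute at least $|N(v)|/\xi>1/2$ to $y(F)$.

Choose a maximal set of such vertices whose values differ pairwise by more than $2R$. Their sets $N(v)$ are disjoint, and so there are fewer than $2k$ of them. The intervals of radius $2R$ around their values complete the cover.
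\end{proof}

For $1\le i\le K$, delete the copies of the arcs of $F$ from the paths of $\Pi_i$. The remaining subpaths, single vertices included, are the \emph{pieces of generation $i$}. The pieces of generation $0$ are $s$ and $t$. By~(c), the numbers $p_i$ of the pieces of generation $i$ satisfy
\begin{equation}\label{eq:pieces}
  \sum_{i=0}^K p_i\le2+K(K+1)/2+Kk\le2K^2 .
\end{equation}
Let $H_i$ be the graph on all vertices of $\Pi_1,\dots,\Pi_K$ whose arcs are those of the pieces of generations at most $i$. In particular, $H_0$ has no arcs. An arc of $H_{i+1}$ that is not in $H_i$ lies on an ear of generation $i+1$. Such an ear starts on a piece of generation $i$. Each of its inner vertices lies on no piece of generation at most $i$, and has at most one incoming arc in $H_{i+1}$. We apply $d$ and the word ``good'' to the vertices of these graphs through their images in $G$.

The next lemma shows that only a large component can cause a large distance.

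\begin{lemma}\label{lem:short}
Let $H_j\subseteq H\subseteq H_{j+1}$ for some $j<K$, and let $v$ be reachable from $u$ in $H$. Suppose that $d(w,w')\le\rho$ whenever $w$ and $w'$ belong to one component of $H$ that meets a walk from $u$ to $v$. Then $d(u,v)\le\Delta$.
\end{lemma}
\begin{proof}
A \emph{route} is a sequence of consecutive steps from $u$ to $v$. A step is either an arc of $H$, which is free, or a \emph{jump} from a vertex $w$ to a vertex $w'$ reachable from $w$ in $H$, which costs $d(w,w')$. We start with a path of $H$, which has cost zero. For $i=j,j-1,\dots,0$, we perform the following two operations.

First, we scan the route from $u$. Suppose that the current vertex $w$ lies on a piece of generation $i$ that the route visits again, and let $w'$ be the last such visit. If $w'$ does not precede $w$ on the piece, we replace the part of the route from $w$ to $w'$ by the subpath of the piece. Otherwise, $w$ and $w'$ lie in one component, and we replace this part by a jump of cost at most $\rho$. In both cases, the scan continues from $w'$. If there is no such piece, we \emph{keep} the next step and move on.

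Every piece causes at most one replacement. A kept step that starts on a piece of generation $i$ starts at the last visit to that piece. Consequently, after the scan,
\begin{enumerate}
\item[(i)] at most $p_i$ kept steps start on pieces of generation $i$, and
\item[(ii)] all arcs of $\Pi_i$ in the route lie in at most $p_i$ inserted subpaths.
\end{enumerate}

Second, we replace every maximal run of consecutive arcs of one ear of generation $i+1$ by a jump. By Lemma~\ref{lem:ears}, each such jump costs at most $3\lambda$. By~(i), at most $p_i$ runs start at the first vertex of an ear. We claim that at most $p_{i+1}$ runs start at an inner vertex. The scan just performed cut the route only on pieces of generation $i$, and so it created no such run. If $i=j$, such a run can only be at the beginning of the original path, and $p_{j+1}\ge1$. If $i<j$, then by~(ii) for generation $i+1$, it is at the beginning of one of at most $p_{i+1}$ inserted subpaths. This proves the claim.

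After the two operations, all arcs of the route belong to $H_i$, and the cost has increased by at most $p_i\rho+3\lambda(p_i+p_{i+1})$. The final route consists of jumps only. By the triangle inequality and~\eqref{eq:pieces}, $d(u,v)\le2K^2(\rho+6\lambda)=\Delta$.
\end{proof}

We now show that large components cannot arise among good vertices. One new arc can only about double the distances, and by Lemma~\ref{lem:unroll}, a component of moderate diameter has in fact diameter at most $\rho$.

\begin{lemma}\label{lem:convex}
Let $i<K$, and let $Y$ be a set of good vertices that is convex in $H_i$. If $v$ is reachable from $u$ in the induced subgraph $H_{i+1}[Y]$, then $d(u,v)\le\Delta$.
\end{lemma}
\begin{proof}
Starting from $H_0$, add the arcs of $H_1,\dots,H_i$ one at a time, in the order of generations, and then add the missing arcs of $H_{i+1}[Y]$ one at a time. Every graph $H$ in this sequence lies between $H_j$ and $H_{j+1}$ for some $j<K$. The set $Y$ is convex in $H$, because a walk that leaves $Y$ and returns to it for the first time uses only arcs of $H_i$. We prove by induction that $d(u,v)\le\Delta$ whenever $u,v\in Y$ and $v$ is reachable from $u$ in $H$. This is trivial for $H_0$.

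Suppose that one arc has been added. A simple path between two vertices of $Y$ stays in $Y$ and uses the new arc at most once. Thus, the claim holds with $2\Delta+\lambda$ in place of $\Delta$. Let $X$ be a component of $H$ that meets $Y$, and let $w$ be the image in $G$ of one of its vertices. By convexity, $X\subseteq Y$. Since $R=2(2\Delta+\lambda)$, the image of $X$ lies in $N(w)\subseteq U(w)$. A closed walk through all vertices of $X$ projects to a closed walk of $G'$, and $T_{U(w)}$ avoids $F$ because $w$ is good. By item~3 of Lemma~\ref{lem:unroll}, all distances $d$ between vertices of $X$ are at most $\rho$. Every component on a walk from $u$ to $v$ meets $Y$, and so Lemma~\ref{lem:short} gives $d(u,v)\le\Delta$.
\end{proof}

\begin{proposition}\label{prop:core}
There is an integer $\beta=O(k^4\log^5\nu)$, computable from $k$ and $\nu$, such that the procedure of Section~\ref{sec:construction} returns, in polynomial time, either
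\begin{enumerate}
\item a set $Z$ of at most $k$ gates with $d_{G-Z}(s,t)>\lambda$, or
\item weights $y$ of total $O(\nu\log^3\nu)$ such that $d_{G-F}(s,t)<\beta\lambda$ for every set $F$ of soft arcs with $y(F)\le k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Only the bound on $d_{G-F}(s,t)$ remains to be proved. Put $\mu=\Delta+2\lambda$, and let $\beta$ be the least integer with
\[
  \beta\lambda\ge(12\Lambda+10)kR+(3k+1)(2K+1)\mu .
\]
Since $R$ and $\mu$ are $O(k^2\Lambda^4\lambda)$, we have $\beta=O(k^4\Lambda^5)$.

Suppose that $d(s,t)\ge\beta\lambda$, and let $\varphi(v)=\min\{d(s,v),\beta\lambda\}$. By Lemma~\ref{lem:bad}, there is an open interval $(\tau_0,\tau_1)\subseteq[0,\beta\lambda]$ of length at least $(2K+1)\mu$ that contains the value of no bad vertex. In $H_i$, let $V_i^-$ be the set of vertices reachable from a vertex with $\varphi\le\tau_0$, and let $V_i^+$ be the set of vertices that reach a vertex with $\varphi\ge\tau_1$. We claim that, for $0\le i\le K$,
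\begin{equation}\label{eq:zones}
  \varphi\le\tau_0+i\mu\ \text{ on }V_i^-
  \qquad\text{and}\qquad
  \varphi\ge\tau_1-i\mu\ \text{ on }V_i^+ .
\end{equation}
This holds for $i=0$. Assume it for some $i<K$, and let $Y$ be the complement of $V_i^-\cup V_i^+$. No arc of $H_i$ leaves $V_i^-$ or enters $V_i^+$, and hence $Y$ is convex in $H_i$. The values of its vertices lie in $(\tau_0,\tau_1)$, and so these vertices are good.

Suppose that a walk of $H_{i+1}$ leads from a vertex with $\varphi\le\tau_0$ to a vertex with $\varphi>\tau_0+(i+1)\mu$, and let $v$ be the first such vertex on it. No earlier vertex belongs to $V_i^+$, because $\tau_0+(i+1)\mu<\tau_1-i\mu$. Let $u$ be the last earlier vertex in $V_i^-$. All vertices strictly between $u$ and $v$ belong to $Y$. By Lemma~\ref{lem:convex}, $d(u,v)\le\Delta+2\lambda=\mu$. Hence $\varphi(v)\le\tau_0+(i+1)\mu$, a contradiction.

Similarly, suppose that a walk of $H_{i+1}$ leads from a vertex with $\varphi<\tau_1-(i+1)\mu$ to a vertex with $\varphi\ge\tau_1$. Let $u$ be its last vertex with $\varphi(u)<\tau_1-(i+1)\mu$, and let $v$ be the first later vertex in $V_i^+$. The vertices between them again belong to $Y$, and so $\varphi(v)\le\varphi(u)+\mu<\tau_1-i\mu$, a contradiction. This proves~\eqref{eq:zones}.

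By~(d), $H_K$ contains a path from $s$ to $t$, and hence $t\in V_K^-$. Then $\beta\lambda=\varphi(t)\le\tau_0+K\mu<\tau_1\le\beta\lambda$, which is impossible.
\end{proof}

\section{Approximability of Parikh-SPP}
Proposition~\ref{prop:core} gains only a fraction of the required distance. By applying it repeatedly to reduced lengths, we gain all of it.

\begin{lemma}\label{lem:selector}
For every integer $k$ with $1\le k\le n$, there is an $(\alpha,z)$-selector with
\[
  \alpha=O\bigl((n/k)\log^3n\bigr)\qquad\text{and}\qquad z=O(k^5\log^5n\,\log L).
\]
\end{lemma}
\begin{proof}
Let $\nu=2n+2$, and start with $Z=\emptyset$. Let $f(v)=d_{G-Z}(s,v)$. If $f(t)\ge L$, return $Z$. Otherwise, restrict $G-Z$ to the vertices reachable from $s$, and give every arc $e=(u,v)$ the length $\len(e)+f(u)-f(v)\ge0$. This decreases the length of every walk from $s$ to $t$ by $f(t)$. Apply Proposition~\ref{prop:core} with $\lambda=(L-f(t))/\beta$.

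If it returns gates, add them to $Z$ and repeat. The integer $L-f(t)$ decreases by more than a $1/\beta$ fraction of its value. Hence there are at most $\beta\ln L+1$ rounds, and each adds at most $k$ gates.

If it returns weights $y$, extend them by zero to the other soft arcs of $G$. Every set $F$ of soft arcs with $y(F)\le k$ satisfies
\[
  d_{G-F}(s,t)\le d_{G-Z-F}(s,t)<f(t)+\beta\lambda=L .
\]
We can therefore return the weights $y/k$.
\end{proof}

We are ready to prove the main result.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given a solvable instance of Parikh-SPP with $n\ge2$ states, rational costs, arbitrary clearances, and security levels at most $L\ge2$, runs in expected time polynomial in the binary size of the instance and always returns a valid policy of cost
\[
  O\bigl(n^{5/6}\log^{7/2}n\,\log^{1/6}L\bigr)\cdot\OPT .
\]
\end{theorem}
\begin{proof}
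Let $k=\lfloor(n/(\log^3n\,\log L))^{1/6}\rfloor$. If $k\ge1$, then Proposition~\ref{prop:reduction} and Lemma~\ref{lem:selector} give the ratio $O((n/k)\log^3n+k^5\log^6n\,\log L)$, and both terms are of the stated order. If $k=0$, then $n^{5/6}\log^{7/2}n\,\log^{1/6}L>n\log^3n$, and the trivial selector gives the ratio $O(n\log n)$.
\end{proof}

\section{Conclusion}
We showed that solvable instances of Parikh-SPP can be approximated, in expected polynomial time, within a ratio sublinear in the number of states, provided that the security levels have at most $n^{1-\varepsilon}$ bits for a fixed $\varepsilon>0$. No restriction on the labeling, the rational costs, or the clearances is needed. For unit clearances, the ratio is $O(\sqrt{n\log n})$ regardless of the security levels.

We proved no matching lower bound. In particular, we do not know whether the exponent $5/6$ can be lowered to $1/2$, or whether the factor $\log^{1/6}L$ can be removed. The algorithms use the ellipsoid method, and we make no claim about their speed in practice. Finally, the proofs rely on clearances adding up along a path, and so they do not apply to the variant of~\cite{MV25} in which only distinct protected events count.

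\end{document}
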